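# ON THE BEST POSSIBLE CONDITIONING OF GENERALISED SMOOTHING SPLINE CALCULATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Osborne and Prvan estimated the condition number of two standard algorithms for $L_g$ smoothing splines of order $p$ as $O(m^{2p})$, where $m$ is the number of data points in a smoothing bandwidth. For observable scalar models of constant relative degree on quasi-uniform meshes, we construct a sparse system of linear size which gives the spline exactly, and whose condition number is bounded independently of the number of data points and of the smoothing parameter. Given the scaled local coefficients to working accuracy, the fitted values can then be computed with normwise error of the order of the unit roundoff. For $L_g$ splines on these meshes we also show that the least attainable condition number has exact order $m$ among banded systems, and $\log 2m$ among sparse systems of bounded treewidth.

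## 1. Introduction

Suppose that observations $y_i$ are made at points $0=t_1<\dots<t_n=1$, and put $\delta=1/(n-1)$. A generalised smoothing spline is the function $f=h^Tx$ obtained by minimising

$$S=\sum_{i=1}^n\bigl(y_i-h^Tx(t_i)\bigr)^2+\lambda^{-1}\int_0^1g^2\,dt\quad\text{subject to}\quad x'=M(t)x+bg,\tag{1.1}$$

with $x(0)\in R^p$ free. This is the variational form of the conditional mean in a stochastic model with a diffuse prior (Wahba [23], Osborne and Prvan [13]). The vector of fitted values is written $Ay$. When the constraint is a scalar equation of order $p$ for $f$, the solution is an $L_g$ spline.

Osborne and Prvan [13] compared the information filter of Paige and Saunders [18] with the algorithm of Reinsch [20]. For $L_g$ splines and equal spacing they obtained the same estimate $O(\delta^{-2p+1}/\lambda)$ for the condition number of each. This can be written $O(m^{2p})$, where $m$ is roughly the number of observations over which the spline averages.

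Several remedies have been pursued. De Hoog and Hutchinson [7] use orthogonal transformations to avoid forming the Reinsch matrix. Covariance and generalised least squares forms of the problem are studied in [14], [15] and [16], and semiseparable forms in [1] and [19]. Liu and McDonald [12] give recent numerical evidence in favour of the Kalman filter for related difference penalties. For boundary value problems, bounded condition numbers are available from integral equations [9] and multilevel preconditioning [6], but the resulting matrices are not sparse. Rank structured matrices can be embedded in sparse systems built on a tree [4]. We know of no earlier sparse system for (1.1) with bounded condition number, and of no lower bound applying to a whole class of systems.

Here we ask how small the condition number can be made. A *formulation* of a matrix $\Phi$ is an identity $\Phi=YK^{-1}X$, so that $\Phi y$ is found by solving $K\xi=Xy$ and forming $Y\xi$. Its *order* is that of $K$, and its *condition number* is

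$$\kappa=\max\bigl\{\|K\|\,\|K^{-1}\|,\ \ \|YK^{-1}\|\,\|K\|\,\|K^{-1}X\|\bigr\}.\tag{1.2}$$

The first entry is the usual one. The second is the first order sensitivity of $\Phi$ to relative changes in $K$, and it prevents ill conditioning from being hidden in $X$ and $Y$.

The *graph* of a formulation has a vertex for each row and each column of $\begin{pmatrix}K&X\\Y&0\end{pmatrix}$, and an edge for each nonzero entry. The formulation is *$s$-sparse* if all degrees are at most $s$. An $s$-sparse formulation is *$s$-treelike* if its graph has treewidth at most $s$. It is *$s$-banded* if the vertices can be numbered so that neighbours differ by at most $s$. Banded formulations are treelike. They include both systems considered in [13], and also the filtering and smoothing recursions with given gains.

For $L_g$ splines on quasi-uniform meshes, with $s$ a sufficiently large constant, we obtain the following orders uniformly in $\lambda$ and in all large $n$.

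| Class of formulation | Least possible $\kappa$ |
|---|---|
| banded | $\asymp m$ |
| treelike | $\asymp\log 2m$ |
| sparse | $\asymp 1$ |

Each entry is attained by an explicit system of order $O(n)$ (Theorems 4.3 and 5.3). The last line and the lower bounds hold for the wider class of models described in Section 2. The last line also leads to a rounding error bound $Cu\|y\|$, with $u$ the unit roundoff and $C$ independent of $n$ and $\lambda$ (Theorem 4.4).

Several ingredients are borrowed. The least squares form in Section 3 is that of Paige [17], and its analysis follows the pattern of Brezzi [3]. The rules for combining formulations come from realisation theory [2]. The use of expander graphs on a sequence of shrinking levels is suggested by Spielman's codes [22] and by sparsified elimination [11]. The lower bounds use a commutator argument related to the decay estimates of Combes and Thomas [5] and of Demko, Moss and Smith [8].

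## 2. The scaled model

Three assumptions are made.

**(A1)** $M$ is bounded and measurable. For some $r\le p$, row $j$ of $M$ is $e_{j+1}^T$ for each $j<r$. Also $h=e_1$ and $b=\beta(t)e_r$, where $\beta$ and $1/\beta$ are bounded and measurable. We call $r$ the relative degree.

**(A2)** No nonzero solution of $x'=Mx$ has $x_1\equiv0$ on $[0,1]$.

**(A3)** The steps $\delta_i=t_{i+1}-t_i$ satisfy $\delta/\gamma\le\delta_i\le\gamma\delta$.

REMARK 2.1. The case $r=p$ is that of $L_g$ splines, and (A2) is then automatic. Smaller $r$ gives splines of reduced smoothness. Every observable model with constant $M,b,h$ in which some $h^TM^jb\ne0$ can be put in this form. Take the least $r$ with $h^TM^{r-1}b\neq0$, use $h^TM^{j-1}x$, $j\le r$, as the first coordinates, and complete them by functionals which annihilate $b$.

Throughout, $C$, $c$ and $n_0$ denote positive constants depending only on the model and on $\gamma$, and $n\ge n_0$. Vectors carry the Euclidean norm and matrices the spectral norm. For functions we use $\|\varphi\|^2=\delta^{-1}\int_0^1|\varphi|^2dt$.

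Put

$$m_*=(\lambda\delta^{2r-1})^{-1/(2r)},\qquad m=\min\{n-1,\max\{1,m_*\}\}.$$

Let $k$ and $k'$ be the largest powers of 4 not exceeding $m$ and $n-1$ respectively. Set

$$\rho=k\delta,\qquad\rho'=k'\delta,\qquad\tau=\lambda\rho^{2r}/\delta=(k/m_*)^{2r}.$$

Then $\delta\le\rho\le\rho'$ and $1/4<\rho'\le1$. There are three cases:

- (I) $1\le m_*\le n-1$, and then $4^{-2r}<\tau\le1$;
- (II) $m_*>n-1$, and then $\tau<1$ and $\rho=\rho'$;
- (III) $m_*<1$, and then $\tau>1$ and $\rho=\delta$.

Introduce $z=Dx$ and $\tilde g=\rho^rg$, where

$$D=\operatorname{diag}(1,\rho,\dots,\rho^{r-1},\rho^rI_{p-r}),\qquad\Lambda=\operatorname{diag}(\rho I_r,\rho'I_{p-r}).$$

The differential equation becomes

$$\Lambda z'=Nz+\beta e_r\tilde g,\qquad N=\Lambda DMD^{-1}.\tag{2.1}$$

Row $j<r$ of $N$ is $e_{j+1}^T$, and in the other rows $|N_{jl}|\le|M_{jl}|$. Thus $N$ is bounded. A solution of (2.1) with $\tilde g\in L^2$ will be called a *trajectory*. Write $\mathbf z=(z(t_i))_{i=1}^n$ for its samples, and let $E$ select the first component of each sample. Then

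$$S=\|y-E\mathbf z\|^2+\tau^{-1}\|\tilde g\|^2.\tag{2.2}$$

Let $T(t,t')$ be the fundamental matrix of $\Lambda z'=Nz$. For $i<n$ define

$$(\partial\mathbf z)_i=\delta^{-1}\Lambda(\mathbf z_{i+1}-\mathbf z_i),\qquad(H\mathbf z)_i=H_i\mathbf z_i,\qquad H_i=\delta^{-1}\int_{t_i}^{t_{i+1}}N(t)T(t,t_i)\,dt,$$

$$(B\tilde g)_i=\delta^{-1}\int_{t_i}^{t_{i+1}}\Lambda T(t_{i+1},t)\Lambda^{-1}e_r\,\beta(t)\tilde g(t)\,dt.$$

By variation of constants, $\mathbf z$ is the sample sequence of a trajectory with input $\tilde g$ if and only if

$$\mathcal D\mathbf z=B\tilde g,\qquad\mathcal D=\partial-H.\tag{2.3}$$

The matrices $T$ and $\Lambda T\Lambda^{-1}$ are fundamental matrices for $\Lambda^{-1}N$ and $N\Lambda^{-1}$, both of which have norm at most $C/\delta$. They are therefore bounded over a single step, and so $\|H\|,\|B\|\le C$. The matrix $\Sigma=BB^*$ is block diagonal, and its blocks $\Sigma_i$ are the scaled covariances of the noise increments.

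## 3. Stability properties

The first step is to collect three estimates for (2.1).

LEMMA 3.1.

(a) *Every trajectory satisfies* $\|\mathbf z\|+\|z\|+\rho\|z'\|\le C(\|E\mathbf z\|+\|\tilde g\|)$.

(b) *For every $d\in R^{p(n-1)}$ there are a sequence $\mathbf z$ and an input $\tilde g$ with $\mathcal D\mathbf z-B\tilde g=d$ and $\|\mathbf z\|+\|\tilde g\|\le C\|d\|$. In case (II) we can take $\tilde g=0$.*

(c) *Every $f\in H^r(0,1)$ is the first component of a trajectory with* $\|\mathbf z\|+\|\tilde g\|\le C\sum_{j=0}^r\rho^j\|f^{(j)}\|$.

PROOF. Averaging over a step adjacent to each $t_i$ gives

$$\|\mathbf z\|\le C(\|z\|+\delta\|z'\|).\tag{3.1}$$

(a) Split $x$ into a homogeneous solution and the response to $g$ from zero initial state. The second part has norm at most $C\|g\|$. By (A2) and finite dimensionality, the first part is bounded by a multiple of its first component. Using also row $r$ of the differential equation, we get

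$$\|x\|+\|f^{(r)}\|\le C(\|f\|+\|g\|).\tag{3.2}$$

On each step, compare $f$ with its polynomial interpolant at $r$ consecutive neighbouring mesh points. The Lagrange polynomials are bounded there by (A3), so

$$\|f\|\le C(\|E\mathbf z\|+\delta^r\|f^{(r)}\|).$$

Insert (3.2) and take $n_0$ large enough to absorb the term $C\delta^r\|f\|$. As $\delta\le\rho$, this gives $\|f\|\le C\eta$, where $\eta=\|E\mathbf z\|+\|\tilde g\|$. Then (3.2) gives $\rho^r\|x\|+\rho^r\|f^{(r)}\|\le C\eta$. The standard interpolation inequality

$$\rho^j\|f^{(j)}\|\le C(\|f\|+\rho^r\|f^{(r)}\|),\qquad 0\le j\le r,\quad 0<\rho\le1,$$

now shows that $\|z\|\le C\eta$. The remaining terms are bounded by (2.1) and (3.1).

(b) Solve (2.1) from $z(0)=0$, adding a jump $\delta\Lambda^{-1}d_i$ at each $t_{i+1}$ and taking $z$ right continuous. The samples then satisfy the required equation. Choose $\tilde g$ as the linear feedback which turns row $r$ into

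$$\rho z_r'=-\sum_{j=1}^r\binom r{j-1}z_j .$$

Then $|\tilde g|\le C|z|$. The first $r$ components, $z^a$ say, obey a closed system with sole eigenvalue $-1/\rho$. Hence

$$|z^a(t)|\le\frac Ck\sum_{t_{i+1}\le t}e^{-(t-t_{i+1})/(2\rho)}|d_i|.$$

By (A3) this kernel has a bounded sum over $i$, a bounded sum over the mesh points $t$, and a bounded integral against $dt/\delta$. Schur's test bounds the norms of both $z^a$ and its samples by $C\|d\|$. For the remaining components $z^b$, Gronwall's inequality gives

$$\sup|z^b|\le C\Bigl(\int_0^1|z^a|\,dt+\delta\sum_i|d_i|\Bigr)\le C\delta^{1/2}\|d\|,$$

which suffices. In case (II) $\Lambda^{-1}$ is bounded, and the last argument applies to the whole system with $\tilde g=0$.

(c) Set $z_j=\rho^{j-1}f^{(j-1)}$ for $j\le r$. Solve the last $p-r$ rows of (2.1) with zero initial values, and let row $r$ define $\tilde g$. The bound follows from Gronwall's inequality and (3.1). ∎

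Part (a) shows in particular that (2.2) has a unique minimiser.

The only large operator in (2.3) is $\partial$, which has norm of order $k$ or $k'$. We remove it by a change of variables, described first for a scalar sequence and window $k$.

Divide the sites $1-k,2-k,\dots$ into consecutive cells of $k$ sites, stopping with the cell which contains $n$. The first cell is auxiliary. Define three operators, each of norm at most 1.

- $P$ replaces the entries in each cell by their mean.
- $\bar P$ fills each cell with the mean of the preceding cell, and the first cell with zeros.
- $V$ acts on each cell by the strictly lower triangular matrix with entries $1/k$.

For $w=(w_{1-k},\dots,w_{n-1})$, extended by zeros, put

$$v=w-\bar Pw,\qquad\zeta=\bar Pw+Vv,$$

$$Fw=(\zeta_i)_{i=1}^n,\qquad Gw=(v_i)_{i=1}^{n-1},\qquad Qw=((I-P)w)_{i\le0}.\tag{3.3}$$

LEMMA 3.2. *We have $v_i=k(\zeta_{i+1}-\zeta_i)$ for $1\le i<n$. Every sequence in $R^n$ equals $Fw$ for some $w$ with $Qw=0$. Also*

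$$\|w\|\le C(\|Fw\|+\|Gw\|+\|Qw\|).$$

PROOF. The identity is clear when $i$ and $i+1$ share a cell. If $i$ ends a cell, then $\zeta_i+v_i/k$ and $\zeta_{i+1}$ both equal the mean of $w$ on that cell.

Let $i_0$ be the first site in the cell of $i$. Then $(\bar Pw)_i=\zeta_{i_0}$, so

$$w_i=v_i+\zeta_{i_0}\quad(1\le i<n),\qquad w_i=\zeta_1+(Qw)_i\quad(i\le0).\tag{3.4}$$

Conversely, given $\zeta$, use (3.4) with $v_i=k(\zeta_{i+1}-\zeta_i)$ and $Qw=0$ to define $w$. Its mean on each cell ending before $n$ is the value of $\zeta$ at the next site, and hence $Fw=\zeta$.

For the bound, place each $i_0\in[1,n]$ in a run of $k$ consecutive sites within $[1,n]$, using no site more than twice. Cauchy's inequality gives

$$k\zeta_{i_0}^2\le2\sum\zeta_j^2+2\sum v_j^2,$$

where the sums are over the sites and the steps of the run. Add these inequalities and use (3.4). ∎

From now on $F,G,Q$ denote the operators obtained by applying (3.3) to each component of the state, with window $k$ for the first $r$ components and $k'$ for the others. Thus $G=\partial F$. Put $\alpha=\min(1,1/\tau)$ and

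$$\mathcal X=\begin{pmatrix}EF\\G-HF\\Q\end{pmatrix},\qquad\mathcal V=\operatorname{diag}(\alpha I,\ \alpha\tau\Sigma,\ I),\qquad\mathcal K=\begin{pmatrix}\mathcal V&\mathcal X\\\mathcal X^T&0\end{pmatrix}.\tag{3.5}$$

PROPOSITION 3.3. *We have $\|\mathcal K\|,\|\mathcal K^{-1}\|\le C$. If $\mathcal K(\nu;w)=((y,0,0);0)$, then $Fw$ is the sample sequence of the minimiser of (2.2).*

PROOF. Since $\alpha$ and $\alpha\tau$ are at most 1, $\mathcal K$ is bounded. Two inequalities are needed for its inverse. The first is

$$\|w\|\le C\|\mathcal Xw\|.\tag{3.6}$$

Let $\mathbf z=Fw$, and apply Lemma 3.1(b) to $d=\mathcal D\mathbf z$, obtaining $\mathbf z^*$ and $\tilde g$. Then $\mathbf z-\mathbf z^*$ consists of the samples of a trajectory with input $-\tilde g$. Lemma 3.1(a) gives $\|\mathbf z\|\le C(\|E\mathbf z\|+\|\mathcal D\mathbf z\|)$. The same bound holds for $\partial\mathbf z=\mathcal D\mathbf z+H\mathbf z$, so (3.6) follows from Lemma 3.2.

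The second inequality is

$$\|\nu\|\le C\bigl(\|\mathcal X^T\nu\|+\|\mathcal V^{1/2}\nu\|\bigr).\tag{3.7}$$

Write $\nu=(\nu_1,\nu_2,\nu_3)$. Lemma 3.1(b) supplies $\mathbf z$ and $\tilde g$, of norm at most $C\|\nu\|$, with $\mathcal D\mathbf z-B\tilde g=\nu_2$, and with $\tilde g=0$ in case (II).

In case (III) we can also arrange that $E\mathbf z=\nu_1$. Fix a smooth $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$, and add the trajectory given by Lemma 3.1(c) for

$$f(t)=\sum_i(\nu_1-E\mathbf z)_i\,\psi\bigl(\gamma(t-t_i)/\delta\bigr).$$

The bounds persist because $\rho=\delta$.

Now choose $w$ with $Fw=\mathbf z$ and $Qw=0$. Then $\|w\|\le C\|\nu\|$ and

$$\nu-\mathcal Xw=(\nu_1-E\mathbf z,\ -B\tilde g,\ \nu_3).$$

Here $\alpha=1$ in cases (I) and (II), while $\alpha\tau\ge4^{-2r}$ in cases (I) and (III). By polar decomposition, $B\tilde g=\Sigma^{1/2}a'$ with $\|a'\|\le\|\tilde g\|$. So in every case $\nu=\mathcal Xw+\mathcal V^{1/2}a$ with $\|a\|\le C\|\nu\|$. Taking the scalar product with $\nu$ proves (3.7).

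Suppose that $\mathcal V\nu+\mathcal Xw=d$ and $\mathcal X^T\nu=d'$. By (3.6), $\|w\|\le C(\|d\|+\|\nu\|)$. Also $\nu^T\mathcal V\nu=\nu^Td-w^Td'$. Thus (3.7) gives

$$\|\nu\|^2\le C\bigl(\|d'\|^2+\|\nu\|\,\|d\|+\|d'\|\,\|d\|+\|d'\|\,\|\nu\|\bigr),$$

and hence $\|\nu\|+\|w\|\le C(\|d\|+\|d'\|)$.

Finally, the stated system expresses the optimality conditions for minimising $\|a\|^2$ subject to $\mathcal Xw+\mathcal V^{1/2}a=(y,0,0)$. For given $w$, the least value of $\|a\|^2$ is $\|Qw\|^2$ plus $1/\alpha$ times the least value of $S$ over trajectories with samples $Fw$. The conclusion follows from Lemma 3.2. ∎

## 4. Computation

The matrix $\mathcal K$ is well conditioned but not sparse. Its density comes only from $P$, $\bar P$ and $V$, which do not involve the coefficients of the model. We now replace these three operators by sparse systems.

Say that a formulation $\Phi=YK^{-1}X$ has *grade* $\ell\ge1$ if it is $C$-sparse and

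$$\|K\|,\|X\|,\|Y\|,\|\Phi\|\le C,\qquad\|K^{-1}X\|,\|YK^{-1}\|\le C\ell^{1/2},\qquad\|K^{-1}\|\le C\ell.$$

Such a formulation has $\kappa\le C\ell$. A bounded sparse matrix has a formulation of grade 1, with $K=Y=I$.

Call a formulation *local* on a tree of bounded degree if the vertices of its graph are placed at nodes of the tree, at most $C$ to a node, so that edges join nodes at distance at most $C$. It is then treelike: as the bag of a node, take all vertices placed within distance $C$ of it. If the tree is a path, the formulation is banded.

LEMMA 4.1. *The existence of a formulation of grade $\ell$ is preserved by transposition, by direct sums with uniform constants, by the sum or product of two matrices, and by inversion when $\|\Phi^{-1}\|\le C$. Transposition, sums, products and inversion also preserve locality, provided corresponding indices are placed at the same nodes.*

PROOF. Transposes and direct sums are immediate. For a sum, take $K_1\oplus K_2$, stack the $X_j$, and place the $Y_j$ side by side. For the product $\Phi_1\Phi_2$, take

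$$K=\begin{pmatrix}K_1&-X_1Y_2\\0&K_2\end{pmatrix},\qquad X=\begin{pmatrix}0\\X_2\end{pmatrix},\qquad Y=(Y_1\ \ 0).$$

The off-diagonal block of $K^{-1}$ is $(K_1^{-1}X_1)(Y_2K_2^{-1})$. Moreover

$$K^{-1}X=\begin{pmatrix}K_1^{-1}X_1\Phi_2\\K_2^{-1}X_2\end{pmatrix},\qquad YK^{-1}=(Y_1K_1^{-1}\ \ \ \Phi_1Y_2K_2^{-1}).$$

For the inverse, use the lower right block of

$$\begin{pmatrix}K&-X\\Y&0\end{pmatrix}^{-1}=\begin{pmatrix}K^{-1}-K^{-1}X\Phi^{-1}YK^{-1}&K^{-1}X\Phi^{-1}\\-\Phi^{-1}YK^{-1}&\Phi^{-1}\end{pmatrix}.$$

The bounds, sparsity and locality can be read from these formulae. In each case the new order is at most the sum of the old orders and the dimensions of the matrices represented. ∎

The key result is the last part of the next lemma.

LEMMA 4.2. *For window $k=4^q$, the operators $P$, $\bar P$ and $V$ have formulations of order $O(n)$ of each of the following kinds:*

(a) *of grade $k$, local on the path of sites;*

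(b) *of grade $q+1$, local on the tree formed by erecting a quaternary tree on each cell and joining the roots in a path;*

(c) *of grade 1.*

PROOF. Let $P_q$ and $V_q$ be the matrices of $P$ and $V$ on one cell. Then $P_q=\mathbf 1_q\mathbf 1_q^T$, where $\mathbf 1_q$ is the unit vector with $4^q$ equal positive entries.

(a) Let $J$ be the downward shift of order $k$, and put $K=I-J$. Then $\|K^{-1}\|\le k$ and $\|e_k^TK^{-1}\|=k^{1/2}$. Hence

$$V_q=(k^{-1/2}I)K^{-1}(k^{-1/2}J),\qquad\mathbf 1_q^T=e_k^TK^{-1}(k^{-1/2}I)$$

are formulations of grade $k$. The second has its output at the last site of the cell. Reversing the sites gives another with its output at the first site. Multiplication by the appropriate transpose, in the same cell or in the next, gives $P$ and $\bar P$.

(b) Put $U_q=I\otimes\frac12(1,1,1,1)$, of size $4^{q-1}\times4^q$. It has orthonormal rows, and $U_q\mathbf 1_q=\mathbf 1_{q-1}$, $U_q^T\mathbf 1_{q-1}=\mathbf 1_q$. Comparing entries gives

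$$V_q=U_q^TV_{q-1}U_q+4^{1-q}I\otimes V_1,\tag{4.1}$$

$$V_q=\tfrac14I_4\otimes V_{q-1}+V_1\otimes P_{q-1}.\tag{4.2}$$

Let $R_0=I$ and $R_j=U_{q-j+1}\cdots U_q$. Let $L$ be the block matrix with $U_q,\dots,U_1$ on its subdiagonal and zeros elsewhere, so that $\|L\|\le1$. Take

$$K=I-L,\qquad X=(I,0,\dots,0)^T,\qquad Y=\operatorname{diag}(2^{j-q}I)_{j=0}^q.$$

The blocks of $K^{-1}X$ are the $R_j$, and block row $j$ of $K^{-1}$ has $j+1$ nonzero blocks, each of norm 1. Therefore

$$\|K^{-1}\|\le q+1,\qquad\|K^{-1}X\|^2\le q+1,\qquad\|YK^{-1}\|^2\le\sum_j4^{j-q}(j+1)\le\tfrac43(q+1).$$

The matrix $R=YK^{-1}X$, with blocks $2^{j-q}R_j$, has $\|R\|^2\le4/3$, so this formulation has grade $q+1$. Repeated use of (4.1) gives

$$V_q=4\sum_{j<q}(2^{j-q}R_j)^T(I\otimes V_1)(2^{j-q}R_j),\qquad P_q=R_q^TR_q.$$

Both have the form $R^T\Theta R$ with $\Theta$ bounded and local, so Lemma 4.1 applies. For $\bar P$, let $\Theta$ pass the value at each root to the next root.

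(c) We use the Margulis–Gabber–Galil graphs. For every positive integer $a$ there is an explicit 8-regular multigraph on $\mathbb Z_a\times\mathbb Z_a$ whose adjacency eigenvalues, apart from one eigenvalue 8, have modulus at most $5\sqrt2$ [10, Theorem 8.2]. Take $a=2^q$, divide the adjacency matrix by 8, and let $W_q$ be the 24th power of the result. Then $W_q$ is symmetric and sparse, $W_q\mathbf 1_q=\mathbf 1_q$, and

$$\|W_q-P_q\|\le(25/32)^{12}<1/16.$$

Define

$$Z_q=W_{q-1}U_q,\qquad\Delta_q=I-Z_q^TZ_q,\qquad\Gamma_q=\Delta_q+P_q,$$

with $\Delta_0=0$ and $\Gamma_0=1$. We have $\|Z_q\|\le1$, $Z_q\mathbf 1_q=\mathbf 1_{q-1}$ and $Z_q^T\mathbf 1_{q-1}=\mathbf 1_q$. Consequently $0\le\Delta_q\le I$ and $\Delta_qP_q=0$. Also $(I-P_{q-1})Z_q=(W_{q-1}-P_{q-1})U_q$ has norm at most $1/16$. It follows that

$$\|\Delta_{q-1}Z_q\|\le1/16,$$

and that $\Gamma_q=I-Z_q^T(I-P_{q-1})Z_q$ is invertible. Since $\Gamma_q(I-P_q)=\Delta_q$, we obtain

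$$P_q=I-\Gamma_q^{-1}\Delta_q,\qquad\Gamma_q=I-Z_q^T\Gamma_{q-1}^{-1}\Delta_{q-1}Z_q.\tag{4.3}$$

The second relation is a recurrence for block pivots. Let $K$ be block tridiagonal, with identity blocks of orders $1,4,\dots,4^q$ on the diagonal and

$$K_{j,j-1}=-\tfrac14Z_j^T,\qquad K_{j-1,j}=-4\Delta_{j-1}Z_j,\qquad j=1,\dots,q.$$

This matrix is sparse, has order less than $\frac43k$, and satisfies $\|K-I\|\le\frac12$. By (4.3) its successive block pivots are $\Gamma_0,\dots,\Gamma_q$. The last diagonal block of $K^{-1}$ is thus $\Gamma_q^{-1}$. The first relation in (4.3) and Lemma 4.1 now give a formulation of $P_q$ of grade 1 and order $O(k)$. This deals with $P$, and also with $\bar P$, which is $P$ followed by a shift of $k$ sites.

For $V_q$, substitute (4.1) into (4.2) to get, for $q\ge2$,

$$V_q=\Theta_q+\tfrac14U_q^T(I_4\otimes V_{q-2})U_q,\qquad\Theta_q=V_1\otimes P_{q-1}+4^{1-q}I\otimes V_1.$$

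With $\Theta_1=V_1$ and $\Theta_0=0$, repetition gives

$$V_q=\sum_{0\le j\le q/2}(2^{-j}R_j)^T\,(I_{4^j}\otimes\Theta_{q-2j})\,(2^{-j}R_j).\tag{4.4}$$

The matrices $2^{-j}R_j$ are blocks of $(I-\frac12L)^{-1}X$, with $L$ and $X$ as in (b). This is a formulation of grade 1. Next, $V_1\otimes P_{q-1}=(V_1\otimes I)(I_4\otimes P_{q-1})$. So the $j$th middle factor in (4.4) has a formulation of grade 1 and order $O(4^{q-j})$, with constants independent of $j$. Their direct sum has grade 1 and order $O(k)$. Two applications of the product rule give the result for $V_q$.

There are fewer than $3n$ sites, so in each construction the total order is $O(n)$. ∎

THEOREM 4.3. *Assume (A1)–(A3). There are $s$, $C$ and $n_0$, depending only on the model and on $\gamma$, such that the following hold for all $n\ge n_0$ and all $\lambda>0$.*

(i) *The matrix $A$ has an $s$-sparse formulation of order at most $Cn$ with $\kappa\le C$.*

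(ii) *If $r=p$, it also has an $s$-treelike formulation with $\kappa\le C\log2m$ and an $s$-banded formulation with $\kappa\le Cm$, each of order at most $Cn$.*

*The same statements hold for the map from $y$ to the complete scaled state $\mathbf z$ of the spline.*

PROOF. By (3.3), (3.5) and Proposition 3.3, these maps are built from $P$, $\bar P$, $V$ and bounded sparse matrices. The construction uses a fixed number of sums, products and transpositions, and one inversion with bounded inverse. Lemmas 4.1 and 4.2(c) give (i).

If $r=p$ there is only one window. The sparse matrices concerned are $E$, $H$, $\mathcal V$, and restrictions and injections, all of which connect only variables at the same site. Lemmas 4.1 and 4.2(a), (b) then give (ii). ∎

To bound the rounding errors, suppose that each arithmetic operation has relative error at most $u$, without underflow or overflow. Index calculations, including the choice of $k$ and $k'$, are taken to be exact.

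THEOREM 4.4. *Assume (A1)–(A3) and $n\ge n_0$. Suppose that $\alpha$, $\alpha\tau$ and the entries of the $H_i$ and $\Sigma_i$ are supplied with absolute errors $O(u)$. There is a $u_0>0$, independent of $n$ and $\lambda$, such that for $u\le u_0$ an approximation $\hat{\mathbf z}$ to the scaled state of the spline can be computed in $O(n\log(1/u))$ operations, with*

$$\|E\hat{\mathbf z}-Ay\|\le\|\hat{\mathbf z}-\mathbf z\|\le Cu\|y\|.\tag{4.5}$$

PROOF. Use the formulation of grade 1. Each entry of $K$, $X$ and $Y$ is a sum of boundedly many products of boundedly many bounded factors. These factors are either supplied numbers or explicit rational constants. Each entry is therefore obtained with absolute error $O(u)$. By sparsity, the errors in the three matrices have norm $O(u)$.

Choose a constant power of two $\omega\le\|K\|^{-2}$, and iterate

$$\xi\leftarrow\xi+\omega K^T(Xy-K\xi)$$

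from $\xi=0$. Since $K^{-1}$ is bounded, $\|I-\omega K^TK\|\le1-c$. All scalar products have bounded length, and the matrices of absolute values of $K$, $X$ and $Y$ have bounded norm. So one step commits an error of norm at most $Cu(\|\xi\|+\|y\|)$. The distance $\epsilon_j$ of the $j$th computed iterate from $K^{-1}Xy$ satisfies

$$\epsilon_{j+1}\le(1-c+Cu)\epsilon_j+Cu\|y\|,\qquad\epsilon_0\le C\|y\|.$$

For $u\le u_0$ this gives $\epsilon_j\le Cu\|y\|$ after $O(\log(1/u))$ steps. Multiplication by $Y$ preserves the bound. ∎

No restriction such as $nu<1$ is needed.

REMARK 4.1. For constant $M$ and $\beta$, which includes polynomial splines, the coefficients can be computed to the required accuracy within the same operation count. Indeed

$$H_i=\frac{\delta_i}\delta N\sum_{j\ge0}\frac{(\delta_i\Lambda^{-1}N)^j}{(j+1)!},\qquad\Sigma_i=\frac{\delta_i}\delta\beta^2\sum_{j\ge0}\frac{\mathcal L_i^j(e_re_r^T)}{(j+1)!},$$

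where $\mathcal L_i(\Xi)=\delta_i(N\Lambda^{-1}\Xi+\Xi\Lambda^{-1}N^T)$. The operators raised to the $j$th power are bounded. Horner's rule with $O(\log(1/u))$ terms therefore has absolute error $O(u)$.

## 5. Implications

It remains to show that no banded or treelike system can improve on Theorem 4.3(ii). The idea is that a well conditioned sparse system cannot transmit much between distant parts of its graph. We call the vertices belonging to columns of $X$ *inputs*, and those belonging to rows of $Y$ *outputs*.

LEMMA 5.1. *Consider an $s$-sparse formulation of $A$. If a set $\mathcal I$ of outputs is at graph distance at least $d$ from a set $\mathcal J$ of inputs, then*

$$d\,\|A_{\mathcal I\mathcal J}\|\le3s\kappa.$$

PROOF. Give each vertex the value $\min\{d,\operatorname{dist}(\cdot,\mathcal J)\}$. Let $\phi_{\rm in}$, $\phi_{\rm out}$, $\phi_{\rm row}$ and $\phi_{\rm col}$ be the diagonal matrices of these values on the inputs, the outputs, and the rows and columns of $K$. Then

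$$\begin{aligned}\phi_{\rm out}A-A\phi_{\rm in}={}&(\phi_{\rm out}Y-Y\phi_{\rm col})K^{-1}X+YK^{-1}(K\phi_{\rm col}-\phi_{\rm row}K)K^{-1}X\\&+YK^{-1}(\phi_{\rm row}X-X\phi_{\rm in}).\end{aligned}$$

The values differ by at most 1 across an edge. By sparsity, the three bracketed matrices have norms at most $s\|Y\|$, $s\|K\|$ and $s\|X\|$. Since $\|Y\|\le\|YK^{-1}\|\,\|K\|$ and $\|X\|\le\|K\|\,\|K^{-1}X\|$, each of the three terms has norm at most $s\kappa$. The $\mathcal I\times\mathcal J$ block of the left side is $dA_{\mathcal I\mathcal J}$. ∎

The spline does couple all the observations within a fraction of a bandwidth.

LEMMA 5.2. *In cases (I) and (II) there are constants $c>0$ and $c'\in(0,1]$ such that $A_{ij}\ge c/k$ whenever $i,j\le c'k$.*

PROOF. By Lemma 3.1(a) the trajectories form a Hilbert space with squared norm

$$[z]^2=\|E\mathbf z\|^2+\tau^{-1}\|\tilde g\|^2.$$

Let $a_i$ represent the functional $z\mapsto f(t_i)$. The minimiser of (2.2) is $\sum y_ja_j$, so $A_{ij}=\langle a_i,a_j\rangle$.

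There is a trajectory with $f(t_i)=1$ and $[z]^2\le Ck$. In case (I), apply Lemma 3.1(c) to $f=\psi((t-t_i)/\rho)$. In case (II), take the homogeneous solution with $x(t_i)=e_1$. Hence $A_{ii}=[a_i]^2\ge c/k$.

As $\tau\le1$, Lemma 3.1(a) also gives $\rho\|f'\|\le C[z]$. Therefore

$$|f(t_i)-f(t_j)|^2\le|t_i-t_j|\,\delta\,\|f'\|^2\le\frac{C|t_i-t_j|}{k\rho}[z]^2 .$$

For $i,j\le c'k$ this gives $[a_i-a_j]^2\le C\gamma c'/k$. Now use $2A_{ij}=A_{ii}+A_{jj}-[a_i-a_j]^2$, with $c'$ small. ∎

THEOREM 5.3. *Assume (A1)–(A3) and $n\ge n_0$. For each $s\ge2$ there is a $c_s>0$, depending only on $s$, the model and $\gamma$, such that for every $\lambda>0$:*

(i) *every $s$-treelike formulation of $A$ has $\kappa\ge c_s\log2m$;*

(ii) *every $s$-banded formulation of $A$ has $\kappa\ge c_sm$.*

*No restriction is placed on the order of the formulation or on how its entries are obtained.*

PROOF. Since $\kappa\ge1$, we may suppose that $m$ is large, so that Lemma 5.2 applies. Put $n_1=\lfloor c'k\rfloor$, and mark the first $n_1$ inputs and the first $n_1$ outputs.

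We use the separator property of treewidth [21]. Given a set of vertices in a graph of treewidth at most $s$, one can delete at most $s+1$ vertices so that no remaining component contains more than half of the set. Let $\mathcal S$ be such a separator for the marked inputs.

The number of vertices within distance $d$ of $\mathcal S$ is at most $(s+1)s^{d+1}$. In the banded case it is at most $(s+1)(2sd+1)$. We can therefore choose $d$ so that this number is at most $n_1/8$, with $d\ge c_s\log2m$ in (i) and $d\ge c_sm$ in (ii).

Order the components by decreasing number of marked inputs, and collect them until at least $n_1/4$ marked inputs have been included. At most $n_1/2$ have then been included, so the other components contain at least $3n_1/8$. This divides the components into two sides, each having at least $n_1/4$ marked inputs.

One side contains at least $7n_1/16$ marked outputs. Discard those within distance $d$ of $\mathcal S$, leaving a set $\mathcal I$ of at least $5n_1/16$. Let $\mathcal J$ be the set of marked inputs on the other side. Every path from $\mathcal I$ to $\mathcal J$ meets $\mathcal S$, so their distance is at least $d$. By Lemma 5.2,

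$$\|A_{\mathcal I\mathcal J}\|\ge(c/k)\,(|\mathcal I|\,|\mathcal J|)^{1/2},$$

and this is bounded below by a positive constant. Lemma 5.1 completes the proof. ∎

REMARK 5.1. Some condition on the mesh is necessary in Theorem 4.3(i), even for cubic splines. Place $n-1$ equally spaced points in $[0,n^{-1/2}]$ and one point at 1. As $\lambda\to0$, $A$ tends to the matrix of straight line regression, whose last row is

$$\frac1n+\frac{(1-\bar t)(t_j-\bar t)}{\sum_i(t_i-\bar t)^2}.$$

As $n\to\infty$ we have $\bar t\sim\frac12n^{-1/2}$, and the denominator tends to $13/12$. So for large $n$ and sufficiently small $\lambda$, $A_{nj}\ge cn^{-1/2}$ throughout the upper quarter of the cluster. In any $s$-sparse formulation, at least $n/8$ of these inputs are at distance at least $c_s\log n$ from output $n$. Lemma 5.1 then forces $\kappa$ to grow at least like $\log n$.

REMARK 5.2. The constants in Theorems 4.3(i) and 4.4 are very large, chiefly because of the power taken in $W_q$. These theorems settle the dependence on $n$ and $\lambda$, and no claim of practical efficiency is made for them. The treelike system needs no expander graphs and loses only a logarithm. Theorem 5.3 concerns the condition number (1.2), and does not assert that the rounding errors of a particular implementation must attain it.
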